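# Optimal Convergence Rates for Proximal Dogleg Methods under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic plus a proximable term that may be nonconvex and nonsmooth. For a Łojasiewicz exponent $\theta<1/2$, Zhou and Dai state that their proximal dogleg opportunistic majorization (PDOM) algorithm converges with order $1/(2\theta)$. We raise the order to $(1-\theta)/\theta$. Unless the Hessian is a multiple of the identity, no deterministic or randomized algorithm can guarantee a higher order per proximal evaluation, even in the plane. We then treat an arbitrary concave desingularizing function. We determine the exact worst case of PDOM and give an over-relaxed variant that is strictly faster. When the smallest eigenvalue of the Hessian has large multiplicity, this variant attains the exact minimax error for any prescribed number of proximal evaluations.

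## I. Introduction

Sparse recovery, robust principal component analysis and the subproblems of proximal Newton methods all lead to

$$\min_{x\in\mathbb R^n} f(x):=\underbrace{\tfrac12x^TQx+b^Tx}_{q(x)}+h(x),\tag{1}$$

where $Q\succ0$. Throughout, $f$ is bounded below, and $h$ is proper, lower semicontinuous (lsc) and proximable. The last condition means that

$$\operatorname{prox}_{th}(y):=\arg\min_x\Big\{h(x)+\frac1{2t}\|x-y\|^2\Big\}$$

is nonempty and available for every $t>0$ and $y$. We ask how fast (1) can be solved when $f$ has the Kurdyka–Łojasiewicz (KL) property.

### A. Brief Discussion of the Literature

The KL analysis of the proximal gradient (PG) method goes back to [2], [3]. It gives a linear rate for $\theta\le1/2$ and a sublinear rate for $\theta>1/2$. For $\theta<1/2$, Qian and Pan [4] obtained superlinear convergence of order $1/(2\theta)$; see also [5], [6]. This is the best order we know of for nonconvex problems under the KL property alone. The order $(1-\theta)/\theta$ is known for convex and monotone problems [8], [9].

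PDOM [1] compares a PG step with a step along a dogleg path. Its rate theorem [1, Theorem 5] states the order $1/(2\theta)$, and linear and sublinear rates with unspecified constants. The superlinear proof there takes the mismatch between the dogleg gradient and the true gradient to be eventually zero. The extension [7] obtains rates by assuming a bound on this mismatch. We need no such condition.

Sharp constants are known for particular methods when $\theta=1/2$. Cortild and Ketels [13], building on [14], found the exact factor of PG for convex $h$. Lower bounds for gradient oracles, up to constant factors, appear in [15], [16]. Over-relaxation is analyzed tightly in the convex case in [20].

We borrow several tools. The KL property bounds distances between sublevel sets [10], [11] and produces descent curves [21], and [10] uses it to bound proximal steps. Comparison with a one-dimensional proximal sequence appears, for convex functions, in [12]. Our bound for unmodified PDOM combines these ideas. We also use the forward-backward envelope [19], and the resisting oracles, chains and random rotations of [17], [18].

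### B. Contributions

Put $\nu:=(1-\theta)/\theta$, which exceeds $1/(2\theta)$ whenever $\theta<1/2$.

1. For $\theta<1/2$, the values of PDOM converge with Q-order $\nu$ and its iterates with R-order $\nu$ (Theorem 3). The iterates of a relaxed variant have Q-order $\nu$, even at nonisolated critical points (Theorem 4).
2. The order $\nu$ is optimal among all algorithms, for every nonscalar $Q$ and even for convex $h$ (Theorem 5).
3. For a general desingularizing function, a scalar recursion gives the exact worst case of PDOM (Theorem 3 and Proposition 1). Over-relaxation improves on it strictly (Theorem 1 and Lemma 3).
4. The improved recursion is the exact minimax error in high dimension (Theorem 6). For $\theta>1/2$, the fixed relaxation $\pi/2$ attains it asymptotically and divides the iteration bound by $\pi^2/8$.

For $\theta\ge1/2$ the gain lies in the constants. Theorem 6 shows that no larger dimension-free gain exists.

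### C. Notations

The Euclidean norm is $\|\cdot\|$, and $\|x\|_M^2:=x^TMx$. The closed ball is $\mathbb B(x,r)$. The extreme eigenvalues of $Q$ are $\lambda_{\min}$ and $L_q$, and $Q$ is *nonscalar* if they differ. We write $A\sim B$ when $A/B\to1$.

## II. Preliminaries

We write $\partial f$ for the limiting subdifferential [22], and call $x$ critical if $0\in\partial f(x)$.

*Definition 1 (KL property):* A *modulus* is a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and has $\psi(r):=\int_0^r ds/\varphi(s)<\infty$. For an open set $\mathcal U$, a level $f^\star$ and $\eta>0$, the KL inequality is

$$\operatorname{dist}(0,\partial f(x))\ge\varphi(f(x)-f^\star)\quad\text{for }x\in\mathcal U,\ 0<f(x)-f^\star\le\eta.\tag{2}$$

The function $f$ has the KL property at $x^\star$ if (2) holds with $x^\star\in\mathcal U$ and $f^\star=f(x^\star)$.

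This agrees with the usual definition. A concave desingularizing function $\psi_0$ gives, for small $\eta$, the modulus $\min\{1/\psi_0'(\min\{r,\eta\}),\sqrt r\}$.

*Definition 2 (Łojasiewicz exponent):* The exponent is $\theta\in(0,1)$ if $\varphi(r)=Cr^\theta$ with $C>0$. Then $\psi(r)=r^{1-\theta}/(C(1-\theta))$.

The next lemma is essentially known [10], [21].

**Lemma 1.** Assume (2). Let $0\le r\le\eta$, $f(x)\le f^\star+r$ and $\mathbb B(x,\psi(r))\subset\mathcal U$. There is a curve $X:[0,r]\to\mathbb R^n$ with $X(r)=x$ and

$$f(X(s))\le f^\star+s,\qquad\|X(s)-X(s')\|\le|\psi(s)-\psi(s')|.$$

*Proof:* See Appendix B.

### A. PG from the Envelope Angle

Fix $\tau\in(0,1/L_q]$ with $D:=1/\tau-\lambda_{\min}>0$. Let $M:=I/\tau-Q\succeq0$, and define the seminorm $|x|:=\|x\|_M/\sqrt D\le\|x\|$. Because $q$ is quadratic, the PG step $T(y):=\operatorname{prox}_{\tau h}(y-\tau\nabla q(y))$ is the set of minimizers in

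$$F(y):=\min_x\Big\{f(x)+\frac D2|x-y|^2\Big\}.\tag{3}$$

The envelope $F$ is finite, and $\inf f\le F\le f$. It is continuous, since $F-\frac D2|\cdot|^2$ is concave. Each $v\in T(y)$ satisfies $M(y-v)\in\partial f(v)$, so

$$\operatorname{dist}(0,\partial f(v))\le D|v-y|.\tag{4}$$

Set

$$\mathcal E(r):=r+\frac{\varphi(r)^2}{2D},\qquad\Phi:=\varphi\circ\mathcal E^{-1},$$

and let $\Pi(r)\in[0,r]$ be the unique solution of

$$\psi(\Pi(r))+\varphi(\Pi(r))/D=\psi(r).\tag{5}$$

**Lemma 2.** Assume (2).

1. If $v\in T(y)\cap\mathcal U$ and $E:=F(y)-f^\star\in[0,\eta]$, then $f(v)-f^\star\le\mathcal E^{-1}(E)$ and $D|v-y|\ge\Phi(E)$.
2. Under the hypotheses of Lemma 1, $F(x)-f^\star\le\mathcal E(\Pi(r))$.

*Proof:* Put $r_v:=f(v)-f^\star=E-\frac D2|v-y|^2$. If $r_v>0$, then (2) and (4) give $\mathcal E(r_v)\le E$. Thus $r_v\le\mathcal E^{-1}(E)$ in every case, and $\frac D2|v-y|^2\ge E-\mathcal E^{-1}(E)=\Phi(E)^2/(2D)$. For part 2, test (3) at $X(\Pi(r))$, which lies within $\varphi(\Pi(r))/D$ of $x$. ∎

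## III. The Relaxed PDOM Algorithm and Convergence Analysis

### A. Hybrid Direction and Over-relaxation

We first recall PDOM [1], which uses $\tau<1/L_q$ and $\gamma\in(0,1)$. For $g=\nabla q(x^k)$ and $\alpha\in[1,2]$, put

$$p(\alpha):=-\big[(2-\alpha)\tau I+(\alpha-1)Q^{-1}\big]g,\qquad\tau_\alpha:=-\frac{\|p(\alpha)\|^2}{\langle g,p(\alpha)\rangle},\qquad g_\alpha:=-\frac{p(\alpha)}{\tau_\alpha}.$$

The dogleg candidate is $u\in\operatorname{prox}_{\gamma\tau_\alpha h}(x^k+\gamma p(\alpha))$, where $\alpha$ is reduced until

$$q(u)\le q(x^k)+\langle g_\alpha,u-x^k\rangle+\|u-x^k\|^2/(2\tau_\alpha).$$

The next iterate is whichever of $u$ and $v^k\in T(x^k)$ has the smaller value of $f$. If $g=0$ or no trial is accepted, we take $v^k$.

The acceptance test and the definition of $u$ give $f(u)+\frac{1-\gamma}{2\gamma\tau_\alpha}\|u-x^k\|^2\le f(x^k)$. Moreover $\tau_\alpha\le1/\lambda_{\min}$, because $\tau_\alpha$ is a weighted mean of the eigenvalues of the bracketed matrix. Together with (3), this gives $a>0$ such that

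$$f(x^{k+1})\le f(v^k),\qquad f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(x^k).\tag{6}$$

Our improvement comes from stepping past $v^k$. For $E>0$, define $\Gamma(E)\in(0,E)$ by

$$\int_{\Gamma(E)}^E\frac{de}{\Phi(e)\sqrt{E-e}}=\frac{\pi}{\sqrt{2D}}.\tag{7}$$

Since $\Phi(e)<\sqrt{2De}$, the integral over $(0,E)$ exceeds the right side. Hence $\Gamma(E)$ exists and is unique. Put $\Gamma(0):=0$ and

$$c(E):=\sqrt{2(E-\Gamma(E))/D},\qquad\Lambda:=\mathcal E^{-1}\circ\Gamma\circ\mathcal E.$$

**Lemma 3.** The map $\Gamma$ is nondecreasing in $E$ and continuous in $(E,D)$. For $E,r>0$,

$$\frac{\pi\Phi(\Gamma(E))}{2D}\le c(E)\le\frac{\pi\Phi(E)}{2D},\qquad\Lambda(r)<\Pi(r).\tag{8}$$

For $\varphi(r)=Cr^\theta$ the following hold, with asymptotics as $r\downarrow0$.

1. If $\theta<1/2$, then
$$\Pi(r)\sim\Big(\frac D{C^2(1-\theta)}\Big)^{1/\theta}r^\nu,\qquad\frac{\Lambda(r)}{\Pi(r)}\to\Big(\int_0^{\pi/2}\cos^{1/\theta}\omega\,d\omega\Big)^{1/\theta}.$$
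2. If $\theta=1/2$ and $\kappa:=C^2/(C^2+2D)$, then $\Pi(r)=(1-\kappa)^2r$ and $\Lambda(r)=\cos^2(\pi\sqrt\kappa/2)\,r$.
3. If $\theta>1/2$, then $r-\Pi(r)\sim C^2r^{2\theta}/D$ and $r-\Lambda(r)\sim\pi^2C^2r^{2\theta}/(8D)$.

*Proof:* See Appendix C.

**Theorem 1.** Assume (2). Let $v\in T(y)$, $E:=F(y)-f^\star\in(0,\eta]$ and $\mathbb B(v,\psi(E))\subset\mathcal U$.

1. The number $\rho:=\max\{1,c(E)/|v-y|\}$ lies in $[1,\pi/2]$, and $F(y+\rho(v-y))-f^\star\le\Gamma(E)$.
2. If the exponent is $\theta>1/2$, then, uniformly as $E\downarrow0$,
$$F\big(y+\tfrac\pi2(v-y)\big)-f^\star\le E-(1-o(1))\frac{\pi^2C^2}{8D}E^{2\theta}.$$

*Proof:* See Appendix D.

The idea is that, by (3), the descent curve leaving $v$ must stay outside a growing ball around $y$. It therefore cannot turn away from the direction $v-y$ faster than a certain planar spiral. Equation (7) describes a quarter turn of this spiral.

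### B. Algorithm Development

> **Algorithm 1: Relaxed PDOM**
>
> Input: $x^0$, $\tau\in(0,1/L_q]$, $a>0$. For $k=0,1,\dots$:
>
> 1. Compute $v^k\in T(x^k)$, the current output.
> 2. Choose $\rho_k\in[1,\pi/2]$ and set $x^{k+1}=x^k+\rho_k(v^k-x^k)$.
> 3. (Optional) Replace $x^{k+1}$ by the dogleg candidate $u$ if $F(u)\le\min\{F(x^{k+1}),\,F(x^k)-a\|u-x^k\|^2\}$.

Without step 3, an iteration costs one proximal evaluation, which also yields $F(x^k)$. With $E_k:=F(x^k)-f^\star$, the *optimal rule* is

$$\rho_k=\max\{1,\ c(E_k)/|v^k-x^k|\},\tag{9}$$

with $\rho_k=1$ if $E_k=0$. This rule requires $\varphi$ and $f^\star$. The constant choices $\rho_k=1$ and $\rho_k=\pi/2$ require neither.

### C. Convergence and Rate Analysis

Convergence follows from the usual KL argument [3], applied to $F$.

**Theorem 2.** Let $\tau<1/L_q$, and let $\{x^k\}$ be generated by PDOM or Algorithm 1. Every cluster point $x^\star$ is critical, and $F(x^k)\downarrow f(x^\star)$. If $f$ has the KL property at a cluster point $x^\star$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k,v^k\to x^\star$.

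*Proof:* See Appendix E.

In the next two theorems, $\tau<1/L_q$, $f$ has the KL property with modulus $\varphi$ at a cluster point $x^\star$, and $f^\star=f(x^\star)$. Inequalities are asserted for all large $k$.

**Theorem 3.** For PDOM, the gaps $r_k:=f(x^k)-f^\star\ge0$ satisfy $r_{k+1}\le\Pi(r_k)$. For exponent $\theta$, the following hold.

1. If $\theta<1/2$, there are $K,\delta>0$ with
$$r_{k+1}\le Kr_k^{(1-\theta)/\theta},\qquad\|x^k-x^\star\|\le\exp(-\delta\nu^k).$$
If $x^\star$ is a strict local minimizer, then also $\|x^{k+1}-x^\star\|\le K\|x^k-x^\star\|^\nu$.
2. If $\theta=1/2$, then $r_{k+1}\le(1-\kappa)^2r_k$ and $\|x^k-x^\star\|=O((1-\kappa)^k)$.
3. If $\theta>1/2$, then $\limsup_k k\,r_k^{2\theta-1}\le D/((2\theta-1)C^2)$ and $\|x^k-x^\star\|=O(k^{-(1-\theta)/(2\theta-1)})$.

**Theorem 4.** For Algorithm 1, put $\hat r_k:=\mathcal E^{-1}(E_k)$. Then $f(v^k)-f^\star\le\hat r_k\le E_k$, and the following hold.

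1. Rule (9) gives $\hat r_{k+1}\le\Lambda(\hat r_k)$, and $\rho_k=1$ gives $\hat r_{k+1}\le\Pi(\hat r_k)$.
2. If $\theta<1/2$, either choice gives, for some $K$,
$$\|x^{k+1}-x^\star\|\le K\|x^k-x^\star\|^{(1-\theta)/\theta}.$$
3. If $\theta>1/2$, both (9) and $\rho_k=\pi/2$ give
$$\limsup_k k\,E_k^{2\theta-1}\le\frac8{\pi^2}\cdot\frac D{(2\theta-1)C^2}.$$

*Proof of Theorems 3 and 4:* See Appendix F.

For unmodified PDOM, we claim Q-order $\nu$ of the *iterates* only at strict local minimizers. Theorem 4 has no such restriction.

## IV. Worst-Case Instances

First, the Newton direction does not improve the worst case of PDOM.

**Proposition 1.** For every nonscalar $Q$, $\tau<1/L_q$, $\gamma\in(0,1)$ and modulus $\varphi$, there are $b$, $h$ and $x^0$ such that (2) holds with $\mathcal U=\mathbb R^n$ and PDOM has $r_{k+1}=\Pi(r_k)>0$ for all $k$.

*Proof:* See Appendix G.

Now consider arbitrary algorithms. They know $Q$, $b$, $x^0$ and $\varphi$, and have unlimited computing power, but access $h$ only through *calls*. A call selects any $t>0$ and $y$, and returns the set $\operatorname{prox}_{th}(y)$ with the values of $h$ on it. After $N$ calls the algorithm outputs a point $\hat x^N$. For the rest of this section, $Q$ is nonscalar and $D=L_q-\lambda_{\min}$. If $Q$ were scalar, a single call would solve (1).

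### A. The Optimal Order in Every Dimension

**Theorem 5.** Fix $Q$, $b$, $x^0$ and $\theta\in(0,1/2)$. There is $K>0$ such that, for every deterministic or randomized algorithm, some convex proximable $h$ has the following properties.

1. The function $f$ has a unique minimizer $x^\star$, and $\operatorname{dist}(0,\partial f(x))\ge(f(x)-f(x^\star))^\theta$ on $\operatorname{dom}f$.
2. With probability at least $7/8$, $\|\hat x^N-x^\star\|\ge\exp(-K\nu^N)$ for all $N\ge0$.

*Proof:* See Appendix H.

### B. The Exact Minimax Error

Fix a modulus $\varphi$ and $r_0>0$. Let $\mathcal H$ consist of the proper lsc proximable $h$ for which $\min f=0$, $f(x^0)\le r_0$, and (2) holds with $\mathcal U=\mathbb R^n$, $f^\star=0$ and $\eta=r_0$. With powers denoting composition, define

$$r_N^\star:=\Lambda^{N-1}(\Pi(r_0)).$$

**Theorem 6.** Let $N\ge1$, and let $V$ be the eigenspace of $\lambda_{\min}$.

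1. Run Algorithm 1 with $\tau=1/L_q$, rule (9) and no step 3. After $N$ calls, $f(v^{N-1})\le r_N^\star$ for every $h\in\mathcal H$.
2. If $\dim V\ge2N+2$, every deterministic algorithm has $\sup_{h\in\mathcal H}f(\hat x^N)\ge r_N^\star$.
3. Let $\epsilon>0$, and let $\dim V$ be large enough in terms of $N,\epsilon,\varphi,r_0,D$. For every randomized algorithm, some $h\in\mathcal H$ gives $f(\hat x^N)\ge r_N^\star-\epsilon$ with probability at least $1-\epsilon$.

*Proof:* See Appendix I.

Large multiplicity is common. In sparse recovery, $Q=A^TA+\mu I$ with $A\in\mathbb R^{m\times n}$ and $m<n$, so $\dim V\ge n-m$. The lower bounds concern the whole class $\mathcal H$, and a particular regularizer may allow faster methods.

## V. Conclusion

Under a Łojasiewicz exponent $\theta<1/2$, the optimal order for (1) is $(1-\theta)/\theta$. PDOM attains it per iteration, and Algorithm 1 attains it per proximal evaluation. For a general modulus, (5) is the exact worst case of PDOM, and (7) gives the best possible dimension-free guarantee. The exact minimax error in small dimension is not determined here.

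## Appendix A: Preliminaries of Proofs

Replacing $f$ by $f/D$ and $\varphi(r)$ by $\varphi(Dr)/D$ reduces to $D=1$. We use this normalization in Appendices A, C and D.

Fix $E>0$, $\omega_0\in[0,\pi/2)$ and $0\le P_0\le\sqrt{2E}\sin\omega_0$. By separation of variables,

$$P'(\omega)=\Phi(E-P(\omega)^2/2),\qquad P(\omega_0)=P_0\tag{10}$$

has a unique solution, which is strictly increasing. Since $\Phi(e)<\sqrt{2e}$, the derivative of $\arcsin(P/\sqrt{2E})$ is less than $1$. Hence the solution exists on $[\omega_0,\pi/2]$, with $P<\sqrt{2E}$.

Put $r(\omega):=\mathcal E^{-1}(E-P^2/2)$ and $S:=\varphi(r)=P'$. Then $P^2+S^2=2(E-r)$. Because $\mathcal E^{-1}$ is 1-Lipschitz, $r$ is Lipschitz. So are $S$ and $\psi\circ r$, since $r$ and $S$ stay away from $0$. Differentiating the identity gives, almost everywhere,

$$\ell:=-(\psi\circ r)'=P+S'\ge0.$$

Let $\mathsf t:=(\cos\omega,\sin\omega)$ and $\mathsf n:=(\sin\omega,-\cos\omega)$, so that $\mathsf n'=\mathsf t$ and $\mathsf t'=-\mathsf n$. The *spiral* $w=(w_1,w_2):=P\mathsf n+S\mathsf t$ satisfies

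$$w'=\ell\,\mathsf t,\qquad\|w\|^2=2(E-r).\tag{11}$$

The *standard spiral* has $\omega_0=P_0=0$. The substitution $e=E-P^2/2$ turns (7) into

$$\int_0^{c(E)}\frac{dP}{\Phi(E-P^2/2)}=\frac\pi2.\tag{12}$$

Thus the standard spiral has $P(\pi/2)=c(E)$. With $\bar r:=\mathcal E^{-1}(E)$, it runs from $(\varphi(\bar r),0)$ to $(c(E),\varphi(\Lambda(\bar r)))$ while $r$ decreases from $\bar r$ to $\Lambda(\bar r)$. As $r(\omega)$ is strictly decreasing, $\omega$ is a continuous function of $r$. In the parameter $r$, the spiral is therefore $C^1$, with

$$dw/dr=-\mathsf t(\omega)/\varphi(r).\tag{13}$$

## Appendix B: Proof of Lemma 1

Suppose $0\le s'<s\le\eta$, $f(z)\le f^\star+s$ and $\mathbb B(z,\psi(s)-\psi(s'))\subset\mathcal U$. We claim that this ball contains a point with $f\le f^\star+s'$.

Let $H:=\psi(\max\{f-f^\star,s'\})$, with $\psi(\infty)$ understood as a limit. For $\lambda\in(0,1)$, the lsc coercive function $H+\lambda\|\cdot-z\|$ has a minimizer $z_\lambda$. Comparison with $z$ gives $\sigma:=f(z_\lambda)-f^\star\le s$ and $\lambda\|z_\lambda-z\|\le\psi(s)-\psi(s')$. Hence $z_\lambda\in\mathcal U$ for $\lambda$ near $1$.

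Suppose $\sigma>s'$. Lower semicontinuity of $f$ and concavity of $\psi$ give $H(x)-H(z_\lambda)\le(f(x)-f(z_\lambda))/\varphi(\sigma)$ near $z_\lambda$. So $z_\lambda$ locally minimizes $f+\lambda\varphi(\sigma)\|\cdot-z_\lambda\|$. We use the sum rule $\partial(f+g)\subset\partial f+\partial g$ for Lipschitz $g$ [22, 10.10]. It yields $\operatorname{dist}(0,\partial f(z_\lambda))\le\lambda\varphi(\sigma)$, contrary to (2). Thus $\sigma\le s'$, and a cluster point as $\lambda\uparrow1$ proves the claim.

Now divide $[0,\psi(r)]$ into $m$ equal parts and apply the claim successively, starting from $x$. All balls used lie in $\mathbb B(x,\psi(r))$. Linear interpolation gives a curve that is 1-Lipschitz in the variable $\psi(s)$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $m\to\infty$. Lower semicontinuity gives the bound on $f$ along the limit. ∎

## Appendix C: Proof of Lemma 3

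For general $D$, (12) reads $\int_0^cD\,dP/\Phi(E-DP^2/2)=\pi/2$. The integrand is positive and jointly continuous in $(P,E,D)$, so $c$ and $\Gamma$ are continuous. Monotonicity of $\Phi$ gives the bounds on $c$ in (8).

*Monotonicity.* Write the standard spiral as $w=R(\cos\vartheta,\sin\vartheta)$. Then $\varphi(r)=R\cos(\omega-\vartheta)$ and $P=R\sin(\omega-\vartheta)\ge0$. Hence

$$\frac\pi2-\omega=\arcsin\frac{\varphi(r)}R-\arcsin\frac{w_2}R=\int_{w_2}^{\varphi(r)}\frac{ds}{\sqrt{2(E-r)-s^2}}.\tag{14}$$

In particular $w_2\le\varphi(r)$, with equality only at the final point.

Let $\tilde E>E$, and suppose $\Gamma(\tilde E)<\Gamma(E)$. Both standard spirals are then defined for $r\in[\Lambda(\bar r),\bar r]$. The difference $\tilde w_2-w_2$ is positive at the right endpoint and negative at the left. At its largest zero we have $w_2<\varphi(r)$, so (14) gives $\tilde\omega>\omega$. By (13), the difference has a negative derivative there. This contradicts its positivity to the right of that zero.

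*Comparison with $\Pi$.* By (11), $\varphi(\Lambda(\bar r))=\int_0^{\pi/2}\ell\sin\omega\,d\omega$. Integration by parts gives

$$\psi(\Lambda(\bar r))+\varphi(\Lambda(\bar r))=\int_0^{\pi/2}\psi(r(\omega))\cos\omega\,d\omega<\psi(\bar r).\tag{15}$$

By (5), $\Lambda(\bar r)<\Pi(\bar r)$.

*Case $\theta<1/2$.* Here $\psi=o(\varphi)$, so (5) gives $\varphi(\Pi(\bar r))\sim\psi(\bar r)$. This is the formula for $\Pi$. Since $\|w(\omega)-w(0)\|\le\psi(\bar r)$, we have $S=\langle w,\mathsf t\rangle=\varphi(\bar r)(\cos\omega+o(1))$ uniformly. Therefore $\psi(r(\omega))/\psi(\bar r)=(S/\varphi(\bar r))^\nu\to\cos^\nu\omega$. Insert this in (15) and use $\nu+1=1/\theta$.

*Case $\theta=1/2$.* Equation (5) is linear in $\sqrt{\Pi(r)}$. Also $\Phi(e)=\sqrt{2\kappa e}$, so $P(\omega)=\sqrt{2E}\sin(\sqrt\kappa\,\omega)$. Both formulas follow.

*Case $\theta>1/2$.* Here $\varphi=o(\psi)$. So (5) gives $\Pi(r)\sim r$, and then $r-\Pi(r)\sim\varphi(r)^2$. Moreover $\mathcal E'(r)\to1$ and $\Phi(E)^2=o(E)$. By (8), $\Gamma(E)\sim E$ and $E-\Gamma(E)\sim\pi^2\varphi(E)^2/8$. The formula for $\Lambda$ follows. ∎

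## Appendix D: Proof of Theorem 1

Take $f^\star=0$. Put $d:=|v-y|$ and $u:=(v-y)/d$. Lemma 2 gives $d\ge\Phi(E)>0$, so $\rho\le\pi/2$ by (8). Testing (3) at $v$ gives

$$F(y+\beta u)\le E-\beta d+\beta^2/2.\tag{16}$$

Suppose for now that $d<\sqrt{2E}$, so that $r_v:=f(v)=E-d^2/2>0$. By (2) and (4), there is $\chi\in[0,\pi/2)$ with $\varphi(r_v)=d\cos\chi$. Put $P_v:=d\sin\chi$, and note that $\mathcal E(r_v)=E-P_v^2/2$. Let $c_d$ be the value at $\pi/2$ of the solution of (10) with $P(\chi)=P_v$.

We have $c_d\ge c(E)$. This is clear if $P_v\ge c(E)$. Otherwise the standard spiral reaches $P=P_v$ at an angle $\omega_v$, where $0\le w_2=d\sin(\omega_v-\chi)$. Thus $\omega_v\ge\chi$, and the inequality follows because (10) is autonomous.

The main step is to prove

$$F(y+\beta u)\le E-\beta^2/2\qquad(0\le\beta\le c_d).\tag{17}$$

For $\beta\le d$ this follows from (16). By continuity, it remains to treat $d<\beta<c_d$. Choose $\omega_0>\chi$ so close to $\chi$ that the solution with $P(\omega_0)=P_v$ has $P(\pi/2)>\beta$. We use its spiral, for which $r(\omega_0)=r_v$.

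*Step 1: reduction to the plane.* Let $X$ be the curve of Lemma 1 with $X(r_v)=v$. Using the semi-inner product of $|\cdot|$, write $X(r(\omega))-y=z_1u+z_\perp$ with $z_\perp$ orthogonal to $u$. Put $z_2:=|z_\perp|$ and $z:=(z_1,z_2)$. Then $z$ is Lipschitz, $\|z'\|\le\ell$ almost everywhere, and $z(\omega_0)=(d,0)$. Testing (3) at $X(r(\omega))$, for the centers $y$ and $y+\beta u$, gives

$$\|z\|^2\ge2(E-r)=P^2+S^2,\qquad F(y+\beta u)\le r+\tfrac12\|z-(\beta,0)\|^2.\tag{18}$$

*Step 2: comparison with the spiral.* Put $z_{\mathsf t}:=\langle z,\mathsf t\rangle$ and $z_{\mathsf n}:=\langle z,\mathsf n\rangle$. We claim that

$$z_{\mathsf t}<S,\qquad z_{\mathsf n}>P\qquad\text{on }[\omega_0,\pi/2].\tag{19}$$

Both inequalities hold at $\omega_0$, because $\omega_0>\chi$. Almost everywhere,

$$(z_{\mathsf t}-S)'\le(\ell-z_{\mathsf n})-(\ell-P)=P-z_{\mathsf n}.$$

So $z_{\mathsf t}<S$ persists up to and including the first angle, if any, at which $z_{\mathsf n}=P$. At that angle, $0\le z_2=z_{\mathsf t}\sin\omega-z_{\mathsf n}\cos\omega$ forces $z_{\mathsf t}\ge0$. Then $\|z\|^2<S^2+P^2$, contradicting (18). This proves (19).

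It follows that $0\le z_2<w_2$, $z_{\mathsf t}\ge0$ and $z_1\ge0$. Since $\|z\|\ge\|w\|$, we also get $z_1>w_1$.

*Step 3: a point near $(\beta,0)$.* Since $w_1(\omega_0)\le d<\beta<w_1(\pi/2)$, there is $\omega_2$ with $w_1(\omega_2)=\beta$. By Step 2, there is $\omega_1\in(\omega_0,\omega_2)$ with $z_1(\omega_1)=\beta$. Using (19) and (11),

$$\begin{aligned}(w_2(\omega_2)-z_2(\omega_1))\sin\omega_1&=\langle w(\omega_2)-z(\omega_1),\mathsf t(\omega_1)\rangle\\&\ge\langle w(\omega_2)-w(\omega_1),\mathsf t(\omega_1)\rangle\\&=\int_{\omega_1}^{\omega_2}\ell\cos(\omega-\omega_1)\,d\omega\ \ge\ \sin\omega_1\int_{\omega_1}^{\omega_2}\ell\,d\omega.\end{aligned}$$

Therefore $\|z(\omega_2)-(\beta,0)\|\le z_2(\omega_1)+\int_{\omega_1}^{\omega_2}\ell\le w_2(\omega_2)$. By (18) and (11),

$$F(y+\beta u)\le r(\omega_2)+w_2(\omega_2)^2/2=E-\beta^2/2.$$

This proves (17).

*Part 1.* If $d\ge c(E)$, use (16) with $\beta=d$. Otherwise $d<c(E)<\sqrt{2E}$, and we use (17) with $\beta=c(E)$.

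*Part 2.* Put $\beta:=\pi d/2$ and $G:=\Phi(E)\sim CE^\theta$, so that $G^2=o(E)$. If $d\ge2G$, then (16) gives a decrease of at least $\pi(2-\pi/2)G^2>\pi^2G^2/8$.

Let $d<2G$. For small $E$ we have $d<\sqrt{2E}$ and $c_d\le d+\pi G/2\le4G$. Hence $S=(1-o(1))G$ uniformly on the spiral that defines $c_d$. In particular $d\cos\chi=(1-o(1))G$, and

$$c_d\ge(1-o(1))\,d\big[\sin\chi+(\tfrac\pi2-\chi)\cos\chi\big]\ge(1-o(1))\tfrac\pi4d(1+\cos^2\chi).$$

For the last inequality, note that $\tan\chi+\frac\pi2-\chi-\frac\pi4(\sec\chi+\cos\chi)$ vanishes at $0$ and has derivative $\tan^2\chi\,(1-\frac\pi4\sin\chi)\ge0$.

If $\beta\le c_d$, then (17) gives a decrease of at least $\beta^2/2\ge\pi^2G^2/8$. If $\beta>c_d$, use (17) at $c_d$ and the concavity of $s\mapsto F(y+su)-s^2/2$. The decrease is then at least

$$\beta c_d-\beta^2/2\ge\tfrac{\pi^2}8d^2\cos^2\chi-o(d^2)=(1-o(1))\tfrac{\pi^2}8G^2.\qquad∎$$

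## Appendix E: Proof of Theorem 2

Let $\Delta_k:=F(x^k)-F(x^{k+1})$. For PDOM,

$$F(x^{k+1})\le f(x^{k+1})\le f(v^k)=F(x^k)-\tfrac12\|v^k-x^k\|_M^2,$$

so (6) gives $a\|x^{k+1}-x^k\|^2\le\Delta_{k-1}+\Delta_k$. For Algorithm 1, testing (3) at $v^k$ gives $\Delta_k\ge\frac12\rho_k(2-\rho_k)\|v^k-x^k\|_M^2$, and step 3 has its own decrease test. As $M\succ0$, in both cases some $A$ satisfies

$$\|v^k-x^k\|\le A\sqrt{\Delta_k},\qquad\|x^{k+1}-x^k\|\le A\big(\sqrt{\Delta_{k-1}}+\sqrt{\Delta_k}\big)\quad(k\ge1).\tag{20}$$

For Algorithm 1, the term $\Delta_{k-1}$ can be omitted. Since $F$ is bounded below, $\Delta_k\to0$.

Let $x^{k_j}\to x^\star$. Then $v^{k_j}\to x^\star$ and $F(x^k)\downarrow F(x^\star)$. Also

$$f(x^\star)\le\liminf_jf(v^{k_j})\le F(x^\star)\le f(x^\star).$$

Hence $x^\star\in T(x^\star)$, and $x^\star$ is critical.

Now assume the KL property at $x^\star$. One of the two terms in $\mathcal E(r)=e$ is at least $e/2$, so $\Phi(e)\ge\min\{\varphi(e/2),\sqrt{De}\}$. Therefore

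$$\Psi(E):=\int_0^E\frac{de}{\Phi(e)}\le2\psi(E)+2\sqrt{E/D}.$$

If $v^k\in\mathcal U$ and $E_k\le\eta$, Lemma 2 and (20) give $\Phi(E_k)\le DA\sqrt{\Delta_k}$. By concavity of $\Psi$,

$$\sqrt{\Delta_k}\le DA\,(\Psi(E_k)-\Psi(E_{k+1})),$$

which is trivial when $E_k=0$. As long as $v^k,\dots,v^m\in\mathcal U$, it follows that

$$\sum_{j=k}^m\|x^{j+1}-x^j\|\le A\sqrt{\Delta_{k-1}}+2DA^2\Psi(E_k).\tag{21}$$

Choose $k$ for which $\|x^k-x^\star\|$, $\sup_{j\ge k}\|v^j-x^j\|$ and the right side of (21) are all small. Induction keeps every later $v^j$ in $\mathcal U$, so (21) holds for all $m$. ∎

## Appendix F: Proof of Theorems 3 and 4

By Theorem 2, the ball conditions of Lemma 1 and Theorem 1 hold for large $k$. Testing (3) at $x^\star$ gives

$$E_k\le\tfrac D2\|x^k-x^\star\|^2.\tag{22}$$

For Algorithm 1, apply (21) without the term $\Delta_{k-1}$. For PDOM, use $0\le E_k\le r_k\le E_{k-1}$, bound the first step by (6), and apply (21) from index $k+1$. This gives, respectively,

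$$\|x^k-x^\star\|=O\big(\sqrt{E_k}+\psi(E_k)\big),\qquad\|x^k-x^\star\|=O\big(\sqrt{r_k}+\psi(r_k)\big).\tag{23}$$

*Theorem 3.* The two parts of Lemma 2 give

$$r_{k+1}\le f(v^k)-f^\star\le\mathcal E^{-1}(E_k)\le\Pi(r_k).$$

Lemma 3 and (23) now give part 2 and the displayed bounds of part 1.

If $x^\star$ is a strict local minimizer, the curve of Lemma 1 starting at $x^{k+1}$ must end at $x^\star$. Thus $\|x^{k+1}-x^\star\|\le\psi(r_{k+1})=O(\varphi(r_{k+1})^\nu)$. Finally, $\varphi(r_{k+1})\le\sqrt{2DE_k}\le D\|x^k-x^\star\|$ by (22).

For part 3, suppose positive numbers satisfy $s_{k+1}\le s_k-(1-o(1))Bs_k^{2\theta}$. Convexity gives $s_{k+1}^{1-2\theta}\ge s_k^{1-2\theta}+(1-o(1))(2\theta-1)B$. Hence

$$\limsup_kk\,s_k^{2\theta-1}\le\frac1{(2\theta-1)B}.\tag{24}$$

This also holds if the sequence is eventually zero. Apply it to $r_k$ with $B=C^2/D$, and use (23).

*Theorem 4.* The bound on $f(v^k)$ is part 1 of Lemma 2. The two recursions follow from Theorem 1 and from part 2 of Lemma 2 applied at $v^k$, since step 3 cannot increase $F$.

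If $\theta<1/2$, either recursion gives $\varphi(\hat r_{k+1})\le D\psi(\hat r_k)=O(\varphi(\hat r_k)^\nu)$. Since $\mathcal E(r)\sim\varphi(r)^2/(2D)$, we get $E_{k+1}=O(E_k^\nu)$. Now (22) and (23) give part 2.

Part 3 follows from (24) with $B=\pi^2C^2/(8D)$, by Lemma 3, Theorem 1 and $\mathcal E(r)\sim r$. ∎

## Appendix G: Proof of Proposition 1

Here and below, $e$ and $e'$ are unit eigenvectors for $\lambda_{\min}$ and $L_q$. Take $b=e'-e$. Let $f(se)=\psi^{-1}(s)$ for $0\le s\le\psi(1)$, let $f=+\infty$ elsewhere, and put $h=f-q$. Then (2) holds with $f^\star=0$.

Let $x=se$, where $s=\psi(r)>0$ is small. Then $g=g_1e+e'$ with $g_1\in[-1,-\frac12]$. Put

$$\beta_1:=(2-\alpha)\tau+\frac{\alpha-1}{\lambda_{\min}},\qquad\beta_2:=(2-\alpha)\tau+\frac{\alpha-1}{L_q}.$$

A direct computation gives

$$\beta_1-\tau_\alpha=\frac{\beta_2(\beta_1-\beta_2)}{\beta_1g_1^2+\beta_2}\ge0,\qquad\epsilon:=\langle g-g_\alpha,e\rangle=|g_1|\Big(\frac{\beta_1}{\tau_\alpha}-1\Big)\ge0.$$

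The dogleg candidate $s'e$ minimizes the strictly convex function

$$\psi^{-1}(s')-\epsilon(s'-s)+\tfrac{D'}2(s'-s)^2,\qquad D':=\frac1{\gamma\tau_\alpha}-\lambda_{\min}>0.$$

The PG step corresponds to $\epsilon=0$ and $D'=D$. By (5), it is $s'=\psi(\Pi(r))$. At this point the dogleg objective has derivative $(1-D'/D)\varphi(\Pi(r))-\epsilon$.

If $D'\ge D$, this derivative is nonpositive. If $D'<D$, then $\beta_1\ge\tau_\alpha>\tau/\gamma$. So $\alpha-1$, and with it $\epsilon$, is bounded below by a positive constant independent of $r$. The derivative is then negative for all small $r$.

Thus the dogleg candidate never has a smaller value than the PG step. Starting from a small $r_0>0$, induction gives $r_{k+1}=\Pi(r_k)$. ∎

## Appendix H: Proof of Theorem 5

A call $(t,y)$ returns the minimizers of

$$J(x):=f(x)+\tfrac12x^TM_tx-\langle\bar y,x\rangle,\qquad M_t:=I/t-Q,\quad\bar y:=y/t+b.\tag{25}$$

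Let $u:=(e+e')/\sqrt2$. For every $t$, the norm $m:=\|M_t\|$ satisfies $m\ge D/2$ and $\|M_tu\|\ge m/\sqrt2$.

*Construction.* Put $p:=1/(1-\theta)\in(1,2)$, so that $p-1=1/\nu$. Choose $R_0\in(0,1]$ with $p(p-1)(2R_0)^{p-2}\ge L_q$. With $A:=3(1+64/D)$, define

$$\epsilon_j:=2^{-j-5},\qquad\sigma_{j+1}:=\epsilon_j^2R_j,\qquad R_{j+1}:=(\sigma_{j+1}/A)^\nu.$$

Let $z_0=x^0$ and $z_{j+1}=z_j+i_j\sigma_{j+1}u$, where the $i_j$ are independent and uniform on $\{1,\dots,1/\epsilon_j\}$. Let $B_j$ be the open ball of radius $R_j$ about $z_j$. Then $\overline{B_{j+1}}\subset\mathbb B(z_j,2\epsilon_jR_j)\subset B_j$. So $z_j$ converges to a point $x^\star$ with $\|x^\star-z_j\|\le2\epsilon_jR_j$. Define

$$f_j(x):=(1+32\epsilon_j)\|x-z_j\|^p-10\epsilon_jR_j^p,\qquad\tilde f:=\sup_jf_j.$$

Let $f=\tilde f$ on $\overline{B_0}$, let $f=+\infty$ elsewhere, and put $h=f-q$. Each $f_j$ is $C^1$, and $\nabla^2f_j\succeq L_qI$ on $\overline{B_0}\setminus\{z_j\}$ by the choice of $R_0$. Hence $h$ is convex and lsc.

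Letting $j\to\infty$ gives the first inequality below. The second follows from $(s+s')^p\le2(s^p+s'^p)$ and $(2\epsilon_j)^p\le2\epsilon_j$:

$$\|x-x^\star\|^p\le\tilde f(x)\le4\|x-x^\star\|^p.\tag{26}$$

So $h$ is proximable and $x^\star$ is the unique minimizer. For $\xi\in\partial f(x)$, convexity gives $f(x)\le\|\xi\|\|x-x^\star\|\le\|\xi\|f(x)^{1/p}$. This proves part 1.

If $x\notin B_j$, then $\|x-z_{j+1}\|\le(1+\epsilon_j)\|x-z_j\|$. Since $(1+16\epsilon_j)(1+\epsilon_j)^p\le1+22\epsilon_j$, we get $f_{j+1}(x)\le f_j(x)$. The balls are nested, so outside $B_j$ the function $f$ depends only on $z_0,\dots,z_j$.

If $x\in B_j$ and $\xi\in\partial f(x)$, then $\|x-x^\star\|\le2R_j$. Convexity and (26) give $2R_j\|\xi\|\le4(4R_j)^p$, so $\|\xi\|\le32R_j^{1/\nu}$. By the optimality condition for (25), a call can therefore return a point of $B_j$, $j\ge1$, only if

$$\|M_tz_j-\bar y\|\le32R_j^{1/\nu}+mR_j\le m\sigma_j/3.\tag{27}$$

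*Hiding the minimizer.* Fix the random seed of the algorithm. Call $z_j$ *bad* if (27) holds for the $j$th call, or if $\|z_j-\hat x^{j-1}\|<\sigma_j/2$.

Suppose $z_1,\dots,z_{j-1}$ are not bad. By induction, they determine the first $j-1$ answers, and hence also $\hat x^{j-1}$ and the $j$th call. Distinct candidates for $z_j$ are at least $\sigma_j$ apart. Their images under $M_t$ are at least $m\sigma_j/\sqrt2>2m\sigma_j/3$ apart. So at most two candidates are bad.

With probability at least $1-\sum_j2\epsilon_j=7/8$, no $z_j$ is bad. In that event,

$$\|\hat x^N-x^\star\|\ge\sigma_{N+1}/2-2\epsilon_{N+1}R_{N+1}\ge\sigma_{N+1}/3\quad\text{for all }N.$$

Since $\log(1/R_{j+1})=\nu\log(1/R_j)+O(j+1)$ and $\nu>1$, the sequence $\nu^{-j}\log(1/R_j)$ is bounded. Thus $\sigma_{N+1}/3\ge\exp(-K\nu^N)$, with $K$ independent of the algorithm. Fubini's theorem gives one sequence $(i_j)$ for which the event has probability at least $7/8$ over the seed. ∎

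## Appendix I: Proof of Theorem 6

*Part 1.* We have $E_0\le r_0$, and Lemma 2 gives $E_0\le\mathcal E(\Pi(r_0))$. Theorem 1 gives $E_{k+1}\le\Gamma(E_k)$. Since $\Gamma$ is nondecreasing, $E_{N-1}\le\mathcal E(r_N^\star)$. Lemma 2 then gives $f(v^{N-1})\le r_N^\star$.

*Setup for the lower bounds.* Write $D_0:=L_q-\lambda_{\min}$, and form $\mathcal E$, $c$, $\Pi$ and $\Lambda$ with a smaller parameter $D<D_0$. Put $r_1:=\Pi(r_0)$ and $r_{k+1}:=\Lambda(r_k)$. By Lemma 3, $r_N\to r_N^\star$ as $D\uparrow D_0$. It therefore suffices to force $f(\hat x^N)\ge r_N$. After scaling and translating, $D=1<D_0$ and $x^0=0$. Fix $D_1\in(1,D_0)$.

*A chain of spirals.* Let $w^{(k)}$ be the standard spiral for $E=\mathcal E(r_k)$, parametrized by $r$, and put $c_k:=c(\mathcal E(r_k))$. Define $\zeta:[0,r_0]\to\mathbb R^{N+1}$ by

$$\zeta(r):=\begin{cases}(\psi(r_0)-\psi(r),0,\dots,0),&r\in[r_1,r_0],\\(c_1,\dots,c_{k-1},w_1^{(k)}(r),w_2^{(k)}(r),0,\dots,0),&r\in[r_{k+1},r_k],\ 1\le k\le N,\\(c_1,\dots,c_N,\varphi(r_{N+1})+\psi(r_{N+1})-\psi(r)),&r\in[0,r_{N+1}].\end{cases}$$

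The pieces join, by (5) and Appendix A. By (13), $\|\zeta(r)-\zeta(s)\|\le|\psi(r)-\psi(s)|$. The sum of the coordinates is strictly monotone, so $\zeta$ is injective. Also $\zeta_{N+1}(r)>0$ for $r<r_N$.

Fix $1\le k\le N$. For $r\ge r_k$, only the first $k$ coordinates can be nonzero. For $r\le r_k$, the first $k-1$ coordinates are constant, and

$$\tfrac12\|\zeta(r)\|^2-\tfrac12\|\zeta(r_k)\|^2\ \ge\ r_k-r\ \ge\ \sigma\|\zeta(r)-\zeta(r_k)\|,\qquad\sigma:=\frac{r_N}{\psi(r_N)}.\tag{28}$$

Indeed, $r+\frac12\|\zeta\|^2$ is constant on the spirals by (11). On the last piece its derivative is $1-\zeta_{N+1}/\varphi(r)\le0$. The second inequality in (28) follows from concavity of $\psi$.

*The instance.* For orthonormal $u_1,\dots,u_{N+1}\in V$, put $x(r):=\sum_j\zeta_j(r)u_j$. Choose $R$ with $(D_0-D_1)R^2/2>r_0+1$, and let

$$Z:=\{v\pm Re':v\in V,\ \|v\|\le2\psi(r_0)\}.$$

Set $f(x(r))=r$, $f=r_0+1$ on $Z$, and $f=+\infty$ elsewhere. Since $f$ is continuous on its compact domain, $h=f-q$ is lsc and proximable.

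Let $\xi$ be a Fréchet subgradient at $x(r)$, with $r>0$. As $s\uparrow r$, we have $r-s\le(\|\xi\|+o(1))(\psi(r)-\psi(s))$, so $\|\xi\|\ge\varphi(r)$. This bound passes to limiting subgradients. Hence $h\in\mathcal H$.

*What one call reveals.* Put

$$H:=\frac{r_0+1+2\psi(r_0)^2+R^2/2}{\psi(r_0)},\qquad\delta:=\frac{\sigma(1-1/D_1)}H.$$

Consider a call (25), and let $\bar y_V$ be the projection of $\bar y$ on $V$. We claim that if

$$\sum_{j\ge k}\langle\bar y,u_j\rangle^2\le\delta^2\|\bar y_V\|^2,\tag{29}$$

then every minimizer of $J$ lies in $Z_k:=Z\cup\{x(r):r\ge r_k\}$. Note that $Z_k$ and the values of $f$ on it depend only on $u_1,\dots,u_k$. With $m:=1/t-\lambda_{\min}$, there are three cases.

- Suppose $m\le D_1$. Then $1/t-L_q\le D_1-D_0$. By the choice of $R$, one of the points $x(r)\pm Re'\in Z$ has smaller $J$ than $x(r)$.
- Suppose $m>D_1$ and $\|\bar y_V\|>Hm$. On the curve, $J\ge-\psi(r_0)\|\bar y_V\|$. One of the points $2\psi(r_0)\bar y_V/\|\bar y_V\|\pm Re'\in Z$ has $J\le\psi(r_0)(Hm-2\|\bar y_V\|)$, which is smaller.
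- Suppose $m>D_1$ and $\|\bar y_V\|\le Hm$. For $r<r_k$, (28) and (29) give
$$J(x(r))-J(x(r_k))\ge(r_k-r)\Big(m-1-\frac{\delta Hm}\sigma\Big)=(r_k-r)\Big(\frac m{D_1}-1\Big)>0.$$

This proves the claim.

*Part 2.* At the $k$th call, choose a unit vector $u_k\in V$ orthogonal to $u_1,\dots,u_{k-1}$ and to the vectors $\bar y$ of the first $k$ calls. Answer with the minimizers of $J$ over $Z_k$. At the end, choose $u_{N+1}$ orthogonal to $u_1,\dots,u_N$, to all $N$ vectors $\bar y$, and to $\hat x^N$. These choices are possible because $\dim V\ge2N+2$.

The left side of (29) vanishes at the $k$th call, so all answers are correct for the final instance. Since $\hat x^N\perp u_{N+1}$, the output is not a point $x(r)$ with $r<r_N$. Hence $f(\hat x^N)\ge r_N$.

*Part 3.* Draw the frame $(u_j)$ uniformly in $V$. Consider the modified run in which the $k$th call is answered by minimizing $J$ over $Z_k$. Its $k$th call depends only on the seed and on $u_1,\dots,u_{k-1}$. Given these, the left side of (29) has mean at most $(N+1)\|\bar y_V\|^2/(\dim V-N)$. By Markov's inequality, (29) holds at all $N$ calls with probability at least

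$$1-\frac{N(N+1)}{\delta^2(\dim V-N)}.$$

In that event, the modified run is the true run.

The modified output depends only on the seed and on $u_1,\dots,u_N$. It can equal some $x(r)$ with $r<r_N$ for at most one value of $u_{N+1}$, which has probability zero. Since $\delta$ does not depend on $\dim V$, Fubini's theorem gives the required fixed frame once $\dim V$ is large. ∎
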